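\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tol}{\theta_{\mathrm{tol}}}
\newcommand{\Sph}{\mathcal{S}^{d-1}}

\title{EigenGame: Convergence from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the global convergence theorem for EigenGame, the game-theoretic algorithm for principal component analysis (PCA) of Gemp, McWilliams, Vernade and Graepel. Replacing each penalty term by a tangent gives an upper bound on a player's utility that holds however inaccurate the earlier players are. This one inequality locates the player's best response and supplies a spectral gap, after which gradient ascent can be treated as a power iteration. The proof consists of two lemmas and an induction, and uses nothing deeper than the spectral theorem. It covers the original update and step size, and replaces an iteration bound that is factorial in the number of components by a polynomial one. We also show that the original statement needs two qualifications, concerning initialization and the scale of the data.
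\end{abstract}

\section{Introduction}

The \emph{principal components} of a dataset $X\in\mathbb{R}^{n\times d}$ are the eigenvectors of $M=X^\top X$, taken in the order of the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. \citet{gemp2021} assign the top $k$ components to $k$ players and show that they form the equilibrium of a game. Their convergence theorem (Theorem~4.1 there) concerns players who run gradient ascent one after another, and it makes two claims. First, any angular tolerance $\tol$ is reached in finitely many steps, with no need for a good initialization. Second, if every player starts within $\pi/4$ of its component, the number of steps is
\begin{equation}\label{eq:old}
\mathcal{O}\Big(k\,\big[(k-1)!\,P\big]^2\Big),\qquad\text{where}\quad
P=\frac{1}{\tol}\prod_{j=1}^k\frac{16\lambda_1}{g_j},\quad g_j=\lambda_j-\lambda_{j+1}.
\end{equation}

The equilibrium property takes a few lines to prove. Convergence is harder, because each player optimizes a utility built from the inexact outputs of its predecessors. The original proof handles this in eighteen lemmas, which expand the utility trigonometrically, estimate the coefficients, and apply a theorem on non-convex Riemannian optimization. This paper contributes:
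\begin{itemize}
\item An inequality for the utility that replaces the trigonometric analysis,
\item A self-contained proof of both claims, using no optimization theory and no matrix perturbation theorem,
\item The bound $\mathcal{O}\big(k\ln P\sum_{i\le k}\lambda_1/g_i\big)$ in place of (\ref{eq:old}), from the same proof.
\end{itemize}
Read literally, with the parameters printed in its appendix, the original theorem has counterexamples. Section~\ref{sec:conv} states the two qualifications we make, and Appendix~\ref{app:scale} shows that they are needed.

\section{PCA as a Game of Quadratic Forms}

Let $d\ge2$, and let $v_1,\dots,v_d$ be orthonormal eigenvectors of $M$ for $\lambda_1\ge\dots\ge\lambda_d\ge\lambda_{d+1}:=0$. As in the original analysis, we assume $g_1,\dots,g_k>0$. Note that $g_i\le\lambda_i\le\lambda_1$. For $x,y$ on the unit sphere $\Sph$, write $\angle(x,y)=\arccos|\langle x,y\rangle|$. This is the angle between two lines, and it obeys the triangle inequality. Player $i$ chooses $\hat v_i\in\Sph$ and has \emph{angular error} $\theta_i=\angle(\hat v_i,v_i)$. The players $j<i$ are its \emph{parents}.

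\paragraph{Player utilities.} With the parents fixed, the utility of player $i$ for playing $x$ is
\begin{equation}\label{eq:u}
u_i(x)=x^\top Mx-\sum_{j<i}\frac{(x^\top M\hat v_j)^2}{\hat v_j^\top M\hat v_j}=x^\top A_ix,
\qquad
A_i=M-\sum_{j<i}\frac{M\hat v_j\hat v_j^\top M}{\hat v_j^\top M\hat v_j}.
\end{equation}
A term with zero denominator also has zero numerator, and we read it as $0$. The matrix $A_i$ is symmetric, so the best responses of player $i$ are its top unit eigenvectors.

\begin{theorem}[\textbf{Nash equilibrium}; \citealp{gemp2021}]\label{thm:nash}
With $x$ and $-x$ identified, $(v_1,\dots,v_k)$ is the only Nash equilibrium of the game \emph{(\ref{eq:u})}, and it is strict. \emph{See Appendix~\ref{app:nash}.}
\end{theorem}

\section{Method}

\paragraph{Utility gradient.} By (\ref{eq:u}), $\nabla u_i(x)=2A_ix$. Its projection on the tangent space of the sphere is $\nabla^Ru_i(x)=2(A_ix-u_i(x)x)$. An ascent step of size $\alpha$ therefore multiplies $x$ by a shifted copy of $A_i$:
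\begin{equation}\label{eq:step}
x+\alpha\nabla^Ru_i(x)=\big[I+2\alpha\big(A_i-u_i(x)I\big)\big]x .
\end{equation}
The shift changes from step to step, but the eigenvectors do not.

\paragraph{The sequential algorithm.} Algorithm~\ref{alg} restates Algorithm~1 of \citet{gemp2021}. It is run for $i=1,\dots,k$ in turn. The input $\rho_i$ affects only the length of the loop.

\begin{algorithm}[ht]
\caption{Sequential EigenGame, player $i$}\label{alg}
\begin{algorithmic}
\State Input: parents $\hat v_1,\dots,\hat v_{i-1}$, start $\hat v_i^0\in\Sph$, step size $\alpha$, tolerance $\rho_i>0$.
\State $x\gets\hat v_i^0$, \quad $t_i\gets\big\lceil\tfrac54\min\big(\|\nabla u_i(\hat v_i^0)\|/2,\ \rho_i\big)^{-2}\big\rceil$
\For{$t=1,\dots,t_i$}
\State $y\gets x+\alpha\nabla^Ru_i(x)$, \quad $x\gets y/\|y\|$
\EndFor
\State \Return $\hat v_i=x$
\end{algorithmic}
\end{algorithm}

We allow any step size with
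\begin{equation}\label{eq:alpha}
\frac{1}{9k\lambda_1}\le\alpha\le\frac{1}{2k\lambda_1}.
\end{equation}
The original choice is $1/\alpha=8k\lambda_1+\frac12(1+\lambda_1/\lambda_{k-1})g_k$, where we read $\lambda_0$ as $\lambda_1$. Its second term is at most $\lambda_1$, so it satisfies (\ref{eq:alpha}).

\section{Convergence of EigenGame}\label{sec:conv}

We first describe how the parents' errors change a player's utility, and then state the theorem.

\paragraph{The utility under inexact parents.} For arbitrary parents and every $x\in\Sph$, Lemma~\ref{lem:land} shows that
\begin{equation}\label{eq:key}
\boxed{\,u_i(x)\le\lambda_i-g_is^2+\delta_is\,}
\qquad\text{where}\quad s=\sin\angle(x,v_i),\quad \delta_i=3\lambda_1\sum_{j<i}\theta_j .
\end{equation}
On the other hand, player $i$ can always earn $\lambda_i$. So a best response has $s\le\delta_i/g_i$. Taking $s=1$ shows that $A_i$ has a spectral gap of at least $g_i-\delta_i$. These two facts tell us where the power iteration (\ref{eq:step}) goes and how fast.

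\paragraph{Parameters.} Fix $0<\tol\le1$. At the turn of player $i$, let $w_i$ be a best response to its parents, and put $\phi_i=\angle(\hat v_i^0,w_i)$. The proof will show that $w_i$ is unique up to sign. Given numbers $R_i\ge1$, define
\begin{equation}\label{eq:N}
\epsilon_i=\tol\prod_{j=i+1}^k\frac{g_j}{16\lambda_1},
\qquad
N_i=\Big\lceil\frac{2}{\alpha g_i}\ln\frac{2R_i}{\epsilon_i}\Big\rceil .
\end{equation}

\begin{theorem}[\textbf{Global convergence}]\label{thm:main}
Run Algorithm~\ref{alg} for $i=1,\dots,k$, with $\alpha$ as in \emph{(\ref{eq:alpha})} and $\rho_i\le N_i^{-1/2}$.
\begin{enumerate}[(i)]
\item Let each start $\hat v_i^0$ be any unit vector outside the null set $w_i^\perp$, and take $R_i\ge\tan\phi_i$. Then every loop is finite. From step $N_i$ on, every iterate of player $i$, including its output, has angular error less than $\epsilon_i\le\tol$.
\item If $\angle(\hat v_i^0,v_i)\le\pi/4$ for all $i$, then (i) applies with $R_i=2$, and
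\[
\sum_{i=1}^kN_i\ \le\ \min\Big\{5kP,\ \ 19k\ln P\sum_{i=1}^k\frac{\lambda_1}{g_i}\Big\}.
\]
If also $\rho_i=N_i^{-1/2}$ and the data are scaled so that $\lambda_1\ge1$, the algorithm halts after $\sum_it_i\le kP^2$ steps.
\end{enumerate}
\emph{The proof is in Appendices~\ref{app:err} and~\ref{app:conv}.}
\end{theorem}

Parts (i) and (ii) give the two claims of the original theorem, since both counts in (ii) are within (\ref{eq:old}). The leading factor $k$ comes from the step size, and $\lambda_1/g_i$ is the usual cost of a power iteration. The product in $\epsilon_i$ is there because parents are asked to be more accurate than their children. It enters $N_i$ only through its logarithm. A poor start lengthens only the loop of the player who makes it.

\paragraph{Two qualifications.} The first concerns the phrase ``independent of initialization'' in the original statement. A null set of starts must be excluded, and the one in (i) is the one that the original proof excludes. Also, no fixed $\rho_i$ serves all the remaining starts, which is why $R_i$ appears.

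The second concerns scale. Rescaling $M$, and $\alpha$ inversely, changes neither the iterates nor (\ref{eq:old}), but it does change $t_i$. A bound on $\sum_it_i$ therefore needs a normalization such as $\lambda_1\ge1$, although the bound on $\sum_iN_i$ does not. For the same reason, the printed values of $\rho_i$ can stop the loop too early. Appendix~\ref{app:scale} gives the counterexamples and a factor that repairs the printed values.

\section{Related work}

The game, the algorithm and the original forms of both theorems are due to \citet{gemp2021}. From their proof we keep the tolerances that tighten towards the first player, the constant $16$, and the split of each error into an inherited part and an optimization part. Inequality (\ref{eq:key}) for exact parents also follows from their formula for the utility. Their rate rests on the general theory of \citet{boumal2019}. \citet{quiroga2025} take the same route for zeroth-order and quantum variants, and their bounds retain the factorial. \citet{gemp2022,gemp2023} interpret related utilities as deflation and prove asymptotic convergence for modified updates run in parallel.

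With one parent, $A_i$ is the Schur complement deflation of $M$ \citep{mackey2008}. The closest analysis of inexact deflation that we know is that of \citet{liao2024}, extended to a parallel scheme by \citet{liao2025}. It treats Hotelling's deflation, which produces a different matrix. They bound the norm of the error in that matrix and then apply Weyl's inequality and the Davis--Kahan theorem. Here (\ref{eq:key}) and two dimension counts do the work of those three steps. \citet{liao2024} also observe that a linearly convergent inner solver makes exponentially small tolerances affordable.

For a single eigenvector, linear convergence of Riemannian gradient ascent is known \citep{xu2018,ding2020,xu2021}. Lemma~\ref{lem:power} is the textbook power-method estimate, applied to multipliers that also appear in \citet{xu2021}, and it is not new. The dimension counts in Lemma~\ref{lem:land} are the classical ones behind the Courant--Fischer theorem \citep{horn2012}. To our knowledge, the new step is (\ref{eq:key}) for inexact parents, together with its use to obtain both the best response and the gap.

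\section{Conclusion}

Convergence of sequential EigenGame reduces to one inequality and the power method. Like the original theorem, ours concerns full-batch updates with fixed parents, which leaves two settings uncovered.

\textbf{Parallel play.} Inequality (\ref{eq:key}) still holds at every step when the parents move. One would also have to keep a child from becoming orthogonal to its moving best response.

\textbf{Minibatches.} Sampled gradients of (\ref{eq:u}) are biased, and our argument does not control that bias.

\appendix

\section{Nash Proof}\label{app:nash}

This is the original argument in matrix form. The convergence proof does not use it.

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
If $\hat v_j=\pm v_j$ for all $j<i$, then $A_i=\sum_{l\ge i}\lambda_lv_lv_l^\top$. Since $\lambda_i>\lambda_{i+1}\ge0$, the only best responses are $\pm v_i$. So $(v_1,\dots,v_k)$ is a strict equilibrium, and by induction on $i$ every equilibrium agrees with it up to signs.
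\end{proof}

\section{Error Propagation}\label{app:err}

Each penalty has the form $p^2/q$. For every real $c$, expanding $(p-cq)^2\ge0$ gives the tangent bound
\begin{equation}\label{eq:tangent}
p^2/q\ \ge\ 2cp-c^2q ,
\end{equation}
which also holds under our convention for $p=q=0$. This removes the denominator. We take the value of $c$ that gives equality for an exact parent.

\begin{lemma}\label{lem:land}
For any parents, \emph{(\ref{eq:key})} holds for all $x\in\Sph$. The eigenvalues $a_1\ge\dots\ge a_d$ of $A_i$ and any top unit eigenvector $w_i$ satisfy
\[
a_1\ge\lambda_i,\qquad \sin\angle(w_i,v_i)\le\delta_i/g_i,\qquad a_1-a_2\ge g_i-\delta_i .
\]
\end{lemma}

\begin{proof}
Write $x_l=\langle x,v_l\rangle$, so that $s^2=\sum_{l\ne i}x_l^2$. Fix $j<i$. The sign of $\hat v_j$ does not affect $u_i$, so we may assume $\langle\hat v_j,v_j\rangle\ge0$. Then $\|\hat v_j-v_j\|\le\theta_j$, because a chord is no longer than its arc. Hence $p=x^\top M\hat v_j$ and $q=\hat v_j^\top M\hat v_j$ satisfy
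\[
|p-\lambda_jx_j|=|x^\top M(\hat v_j-v_j)|\le\lambda_1\theta_j,
\qquad
q\le\lambda_j\cos^2\theta_j+\lambda_1\sin^2\theta_j\le\lambda_j+\lambda_1\theta_j .
\]
Apply (\ref{eq:tangent}) with $c=x_j$, and use $x_j^2\le|x_j|\le s$:
\[
p^2/q\ \ge\ \lambda_jx_j^2-\lambda_1\theta_j\big(2|x_j|+x_j^2\big)\ \ge\ \lambda_jx_j^2-3\lambda_1\theta_js .
\]
Subtracting these penalties from $x^\top Mx=\sum_l\lambda_lx_l^2$ proves (\ref{eq:key}):
\[
u_i(x)\le\sum_{l\ge i}\lambda_lx_l^2+\delta_is\le\lambda_i(1-s^2)+\lambda_{i+1}s^2+\delta_is=\lambda_i-g_is^2+\delta_is .
\]

The $i-1$ equations $x^\top M\hat v_j=0$, $j<i$, have a unit solution $x$ in the $i$-dimensional span of $v_1,\dots,v_i$. This $x$ pays no penalty, so $a_1\ge u_i(x)=x^\top Mx\ge\lambda_i$.

At $x=w_i$, inequality (\ref{eq:key}) now gives $g_is^2\le\delta_is$, so $s\le\delta_i/g_i$.

Finally, the plane spanned by orthonormal eigenvectors for $a_1$ and $a_2$ contains a unit vector $x\perp v_i$. It has $s=1$, so $a_2\le u_i(x)\le\lambda_i-g_i+\delta_i\le a_1-g_i+\delta_i$.
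\end{proof}

\section{Convergence Proof}\label{app:conv}

\subsection{Gradient Ascent as Power Iteration}

\begin{lemma}\label{lem:power}
In the notation of Lemma~\ref{lem:land}, let $0<\alpha\le1/(2k\lambda_1)$, and let one step of Algorithm~\ref{alg} take $x\notin w_i^\perp$ to $x'$. Then
\[
\tan\angle(x',w_i)\le\big(1-\alpha(a_1-a_2)\big)\tan\angle(x,w_i).
\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, each penalty lies in $[0,\lambda_1]$ on the sphere. So all values of $u_i$ there, including the $a_l$, lie in $[-(k-1)\lambda_1,\lambda_1]$. In an orthonormal eigenbasis of $A_i$ that begins with $w_i$, the step (\ref{eq:step}) multiplies coordinate $l$ by $b_l=1+2\alpha(a_l-u_i(x))$. Since $|a_l-u_i(x)|\le k\lambda_1$, we have $2\ge b_1\ge\dots\ge b_d\ge0$, and also $b_1\ge1$. The tangent is the norm of coordinates $2,\dots,d$ divided by the absolute value of coordinate $1$. Normalizing does not change this ratio, so the step multiplies it by at most
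\[
b_2/b_1=1-2\alpha(a_1-a_2)/b_1\le1-\alpha(a_1-a_2).\qedhere
\]
\end{proof}

\subsection{Induction over the Players}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Suppose that $\theta_j<\epsilon_j$ for all $j<i$, which is vacuous for $i=1$. Since $\epsilon_{j-1}=\epsilon_jg_j/(16\lambda_1)\le\epsilon_j/16$, summing a geometric series gives
\[
\delta_i\le3\lambda_1\cdot\frac{16}{15}\cdot\frac{g_i\epsilon_i}{16\lambda_1}=\frac{g_i\epsilon_i}{5}.
\]
We have $\epsilon_i\le1$, and $\arcsin y\le\pi y/2$ on $[0,1]$. So Lemma~\ref{lem:land} yields
\begin{equation}\label{eq:w}
\angle(w_i,v_i)\le\pi\epsilon_i/10,\qquad a_1-a_2\ge g_i/2 .
\end{equation}
In particular, $w_i$ is unique up to sign. The loop length $t_i$ is at least $N_i$ by the choice of $\rho_i$. It is finite because
\begin{equation}\label{eq:grad}
\|\nabla u_i(\hat v_i^0)\|/2\ge|w_i^\top A_i\hat v_i^0|=a_1\cos\phi_i\ge g_i\cos\phi_i>0 .
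\end{equation}
By Lemma~\ref{lem:power}, the iterate $x$ after any $t\ge N_i$ steps satisfies
\[
\angle(x,v_i)\le\tan\angle(x,w_i)+\angle(w_i,v_i)\le R_ie^{-\alpha g_it/2}+\frac{\pi\epsilon_i}{10}\le\frac{\epsilon_i}{2}+\frac{\pi\epsilon_i}{10}<\epsilon_i .
\]
Thus $\theta_i<\epsilon_i$, which completes the induction.

(ii) The bounds (\ref{eq:w}) do not depend on the start of player $i$. At each stage of the induction they give $\phi_i\le\pi/4+\pi/10$, and $\tan(7\pi/20)<2$. So $R_i=2$ is admissible. It remains to count steps. Every factor $16\lambda_1/g_j$ is at least $16$, so $P\ge16$, and (\ref{eq:alpha}) and (\ref{eq:N}) give
\begin{equation}\label{eq:count}
\frac1{\epsilon_i}\le\frac{\lambda_1}{g_i\epsilon_i}=\frac{1}{16\,\tol}\prod_{j=i}^k\frac{16\lambda_1}{g_j}\le\frac{P}{16^{i}},
\qquad
N_i\le1+\frac{18k\lambda_1}{g_i}\ln\frac4{\epsilon_i}.
\end{equation}
Using $4/\epsilon_i\le P$ gives $N_i\le19k(\lambda_1/g_i)\ln P$. Using $\ln y\le y$ instead gives $\sum_iN_i\le k+72kP/15\le5kP$.

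Lastly, let $\rho_i=N_i^{-1/2}$ and $\lambda_1\ge1$. Since $\cos^2\phi_i\ge1/5$, (\ref{eq:grad}) gives $t_i\le1+\frac54N_i+\frac{25}{4}g_i^{-2}$. Here $1/g_i\le\lambda_1/g_i\le P/16$, so
\[
\sum_it_i\le k+\tfrac{25}{4}kP+\tfrac{25}{1024}kP^2\le kP^2 .\qedhere
\]
\end{proof}

\section{Initialization and Scale}\label{app:scale}

This appendix justifies the two qualifications in Section~\ref{sec:conv}. The proof above does not depend on it.

\paragraph{No fixed tolerance serves almost every start.} Let $k=1$, $M=\operatorname{diag}(3,2,1)$ and $z=(0,1,1)/\sqrt2$. The update preserves $v_1^\perp$, so from the start $z$ the error stays at $\pi/2$. Now fix any $\alpha$ and $\rho_1$. Neither $\nabla u_1$ nor $\nabla^Ru_1$ vanishes at $z$, so $t_1$ is bounded near $z$, whichever of the two gradients is used to define it. The update is continuous, so every start in some neighborhood of $z$ returns an error greater than $1$. Thus some starts must be excluded, and $\rho_1$ must depend on the start.

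A fixed schedule does succeed with high probability. Suppose the starts are independent and uniform on $\Sph$. Then $\hat v_i^0$ is independent of $w_i$, and the standard estimate for one coordinate of a uniform unit vector reads $\Pr[\cos\phi_i\le r]\le r\sqrt d$. By a union bound, Theorem~\ref{thm:main}(i) applies with $R_i=k\sqrt d/\beta$ with probability at least $1-\beta$, for any $\beta\in(0,1)$.

\paragraph{The loop length depends on scale.} In our notation, the largest tolerances that the appendix of \citet{gemp2021} permits are
\[
\bar\rho_i=\frac{(i-1)!}{(k-1)!}\cdot\frac{g_i\epsilon_i}{2\pi}.
\]
Take $k=1$, $M=c\operatorname{diag}(2,1)$, $\hat v_1^0=(1,1)/\sqrt2$, $\tol=1/2$ and the original step size. The iterates and the bound (\ref{eq:old}) do not depend on $c$. For large $c$, the tolerance $\bar\rho_1$ gives $t_1=1$. One step turns the vector by at most $2\alpha\lambda_1\le1/4$, so the output has error at least $\pi/4-1/4>\tol$. As $c\to0$, we have $t_1\ge\frac54\lambda_1^{-2}\to\infty$ for every choice of $\rho_1$. So (\ref{eq:old}) cannot bound the loop length without a normalization.

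\paragraph{Repairing the printed tolerances.} For starts within $\pi/4$ of the components, put $\rho_i=\bar\rho_i\sqrt{\alpha/\lambda_1}$. By (\ref{eq:alpha}), (\ref{eq:N}) and (\ref{eq:count}),
\[
N_i\le\frac{9}{\alpha g_i\epsilon_i}\le\rho_i^{-2}\le36\pi^2k\Big[\frac{(k-1)!\,P}{16^{i}}\Big]^2 .
\]
Theorem~\ref{thm:main} therefore applies to these tolerances. For $\lambda_1\ge1$, summing $t_i\le1+\frac54\rho_i^{-2}+\frac{25}{4}g_i^{-2}$ over $i$ gives the original bound (\ref{eq:old}).

\end{document}
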